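\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}

\title{\bf Poisson log-normal models with negative eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the factorial moments $\exp(\mu'k+k'Sk/2)$ of the Poisson log-normal model still belong to a count distribution if the matrix $S$ has negative eigenvalues, so that the latent normal vector does not exist. Apart from degenerate cases, this happens for some $\mu$ if and only if $S$ is positive definite on every set of coordinates on which a non-negative combination of its columns is positive. We also find the possible mean vectors, up to a constant factor depending only on $S$. The result covers almost all indefinite matrices of each rank. A variant of the criterion covers all rational matrices, for which the question is shown to be coNP-complete. As consequences, any mixture of over- and underdispersion can be combined with arbitrary negative interactions, whereas the Kronecker structure of matrix Poisson PCA tolerates negative eigenvalues only under strict sign conditions.
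\end{abstract}

\noindent
{\it Keywords:} factorial moment problem, Kirkwood closure, Kronecker model, Poisson PCA, underdispersion

\section{Introduction}

Vectors and matrices of counts, such as the abundances of several species at several sites, are often analysed with the Poisson log-normal (PLN) model of \citet{ah}. In it, the elements of a $p$-variate observation $x$ are conditionally independent Poisson variables whose log-means follow the distribution $\mathcal{N}_p(\mu,S)$. The probabilities of the model have no closed form, but its factorial moments do,
\begin{align}\label{eq:moments}
    \E\{x^{(k)}\}=\exp\left(\mu'k+\tfrac12k'Sk\right),\qquad k\in\N^p,
\end{align}
where $x^{(k)}:=\prod_j x_j(x_j-1)\cdots(x_j-k_j+1)$. Because $S$ is a covariance matrix, no count can be underdispersed, and two counts can repel each other only as far as the bound $s_{jk}^2\le s_{jj}s_{kk}$ allows.

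\citet{va} built a principal component analysis for matrices of counts on the first- and second-order cases of \eqref{eq:moments}. They recover the two Kronecker factors $S_1,S_2$ of $S$ from logarithms of moment ratios. They also point out that these matrices can be computed for other count distributions, that they act as measures of overdispersion, and that binomial data give them negative eigenvalues. Now, the root-$n$ consistency of their parameter estimators uses nothing about the model except \eqref{eq:moments}, and the right-hand side of \eqref{eq:moments} makes sense for every symmetric $S$. This raises the question that we study: \emph{for which $\mu$ and which symmetric $S$ is there a count distribution satisfying \eqref{eq:moments}?} Put differently, does a negative eigenvalue contradict the moment structure of the model, or only its interpretation through latent variables?

The closest earlier work concerns point processes, where the analogue of \eqref{eq:moments}, stating that all correlation functions are products of pair correlations, is known as the Kirkwood closure. Two constructions are available. The first is the log Gaussian Cox process \citep{msw}, which corresponds to a positive semi-definite $S$. The second inverts the moments by inclusion--exclusion. \citet{as} showed that this gives non-negative probabilities for repulsive interactions at low density, and \citet{kls} extended the result to locally stable interactions; see \citet{ss} for a detailed study of the series involved. For \eqref{eq:moments}, both conditions mean that no element of $S$ is positive. A further extension to all stable interactions is stated by \citet{frommer}, but stability alone turns out not to suffice, see Section~\ref{subsec:inv} and Appendix~\ref{sec:stable}. We know of no earlier existence result for \eqref{eq:moments} beyond these two classes of matrices and their direct sums. Nor do the two constructions extend in an obvious way: a negative eigenvalue rules out every mixed Poisson distribution, and a single positive diagonal element makes the inclusion--exclusion series diverge.

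In this work we give a necessary and sufficient condition on $S$, valid for almost all indefinite matrices of each rank and, with a modification, for all rational matrices. In the former case we also locate the set of possible $\mu$ to within a bounded distance of an explicit union of polyhedral cones. Necessity follows from size-biasing. The main work lies in sufficiency, for which we build a distribution whose coordinates behave as mixed Poisson variables in some parts of the sample space and are held fixed in others. The pieces fit together because a certain non-convex quadratic program has only one stationary point. One case is left undecided, namely singular submatrices with irrational null spaces.

Section~\ref{sec:notation} fixes the terminology, and Section~\ref{sec:main} states the main results. Section~\ref{sec:examples} applies them to sign patterns and to the Kronecker model, Section~\ref{sec:complexity} treats the cost of checking the criterion, and Section~\ref{sec:discussion} describes what remains open. The proofs are collected in Appendix~\ref{sec:proofs}.

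\section{Notation and preliminaries}\label{sec:notation}

We let $\N=\{0,1,\ldots\}$ and write $\one$ for a vector of ones. Inequalities between vectors are element-wise, and $|k|:=\sum_j|k_j|$ and $k!:=\prod_jk_j!$. For $I\subset\{1,\ldots,p\}$, the sets $\R^I,\Z^I,\N^I$ consist of the $p$-vectors that vanish outside $I$. The matrix $S=(s_{jk})$ is always real and symmetric, $S_{II}$ is its principal submatrix on $I$, and
\begin{align*}
    Q(k):=\tfrac12k'Sk,\qquad \sigma:=\max_j\sum_k|s_{jk}|.
\end{align*}
Let $\M(S)$ be the set of those $\mu\in\R^p$ for which some random vector in $\N^p$ satisfies \eqref{eq:moments}. We call $S$ \emph{admissible} if $\M(S)$ is non-empty. An index set $I$ is called
\begin{itemize}
    \item \emph{excitable} if there is $\kappa\in\R^p$, $\kappa\ge0$, such that $(S\kappa)_i>0$ for all $i\in I$;
    \item \emph{improper} if $S_{II}$ has a negative eigenvalue;
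    \item \emph{regular} if $S_{II}$ is positive semi-definite and its null space $N_I:=\{v\in\R^I:Q(v)=0\}$ is spanned by integer vectors and contained in $\ker S$.
\end{itemize}
In particular, $I$ is regular if it is empty or if $S_{II}$ is positive definite. Subsets of regular sets are regular.

Finally, $S$ is \emph{non-degenerate} if none of its principal submatrices is both singular and positive semi-definite. This does not exclude low rank. Indeed, let $S=U\Lambda U'$, where $\Lambda$ is an invertible $d\times d$ diagonal matrix with at least one negative element. For almost every $U\in\R^{p\times d}$, the submatrices $S_{II}$ with at most $d$ rows are invertible, their determinants being non-zero polynomials in $U$. The larger ones have a negative eigenvalue, since the corresponding rows of $U$ have rank $d$. Hence $S$ is non-degenerate.

\section{Indefinite Poisson log-normal models}\label{sec:main}

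\subsection{Thinning and size-biasing}\label{subsec:inv}

The form of the moments \eqref{eq:moments} is preserved under binomial thinning and under size-biasing. Both facts are familiar for point processes, see \citet{kls} and \citet{cmw}, respectively.

\begin{lemma}\label{lem:inv}
If $\mu\in\M(S)$, $k\in\N^p$ and $\nu\le\mu+Sk$, then $\nu\in\M(S)$.
\end{lemma}

Thus, however small the means are to begin with, size-biasing can make them simultaneously as large as we like on any excitable set. Take, for example, $p=2$, $s_{11}=s_{22}=-2$ and $s_{12}=1$. This matrix is negative definite, so the interaction is stable and the inclusion--exclusion series converges. If it were admissible, Lemma~\ref{lem:inv} with $k=(0,t)'$ would produce distributions with arbitrarily large $a=\E(x_1)$. But \eqref{eq:moments} gives $\mathrm{Var}(x_1)=a-(1-e^{-2})a^2$, which is eventually negative. Our main result says that, for non-degenerate matrices, large means on an improper set are the only obstruction.

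\subsection{The parameter space}

To measure how large the means can be made on improper sets, define
\begin{align}\label{eq:delta}
    \Delta(\mu,S):=\max_{I\text{ improper}}\ \sup_{\kappa\ge0}\ \min_{i\in I}\,(\mu+S\kappa)_i
    =\max_{I\text{ improper}}\ \min_{w\in W_I}w'\mu,
\end{align}
where $W_I:=\{w\in\R^I: w\ge0,\ \one'w=1,\ Sw\le0\}$. The second equality is linear programming duality. A maximum over the empty set is $-\infty$ and a minimum over it is $+\infty$.

\begin{theorem}\label{theo:main}
Let $S$ be non-degenerate.
\begin{itemize}
    \item[i)] There is a finite constant $C$, depending only on $S$, such that
    \begin{align*}
        \{\mu:\Delta(\mu,S)\le-C\}\subset\M(S)\subset\{\mu:\Delta(\mu,S)\le C\}.
    \end{align*}
    The second inclusion holds also for degenerate $S$.
    \item[ii)] The matrix $S$ is admissible if and only if $S_{II}$ is positive definite for every non-empty excitable $I$. Equivalently, $W_I$ is non-empty for every improper $I$.
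\end{itemize}
\end{theorem}

Since $\Delta(\mu+t\one,S)=\Delta(\mu,S)+t$ and $\E(x_j)=\exp(\mu_j+s_{jj}/2)$, part \textit{i)} determines the possible mean vectors up to a constant factor. The second form in \eqref{eq:delta} gives the condition an interpretation. Each group of variables carrying a negative eigenvalue must admit a weighting $w$ whose interaction $Sw$ with every variable is non-positive, and for one such weighting the geometric mean of the expected counts must be bounded.

The theorem also shows that $\M(S)=\R^p$ only if $S$ is positive semi-definite. For any other $S$, no solution of \eqref{eq:moments} is a mixed Poisson distribution, as rescaling its intensities would put $\mu+t\one$ in $\M(S)$ for all $t$. Note finally that the criterion in \textit{ii)} is the same for $S$ and $tS$, $t>0$. Admissibility therefore has nothing to do with the interactions being weak.

\subsection{Construction of the distributions}

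All of our existence statements derive from the next result.

\begin{theorem}\label{theo:construction}
For every symmetric $S$ there is a finite constant $C$ with the following property. Suppose that $\nu\in\R^p$ is such that $\{i:(\nu+S\kappa)_i>0\}$ is regular for all $\kappa\ge0$, and let $\mu=\nu-M\one$ with $M\ge C$. Then \eqref{eq:moments} is satisfied by a distribution whose probabilities have the form
\begin{align}\label{eq:pmf}
    f(x)=\frac{e^{\mu'x}}{x!}\,\Psi(x),\qquad x\in\N^p,
\end{align}
where $\Psi(x)$ depends on $x$ only through $Sx$.
\end{theorem}

If $S=U\Lambda U'$, the interaction term $\Psi$ is a function of $U'x$. The special role of this projection in the PLN model, remarked on by \citet{va}, thus survives the loss of the latent variables.

We briefly describe the proof. The distribution is a countable mixture of simple pieces. The piece with index $k$ is meant to supply the moments of order close to $k$. Roughly speaking, on the set $I$ where $\nu+Sk$ is large its coordinates are independent Poisson variables with log-means $(\mu+Sk)_i$, and its other coordinates are fixed at $k_j$. For positive definite $S$, the use of such a grid of log-means goes back to the discrete solutions of the log-normal moment problem \citep{leipnik}. Divided by the target moments, the moments of a piece form a Gaussian kernel on a sublattice through $k$, plus an error. We average neighbouring pieces so that the kernel no longer depends on $I$, and then find positive mixture weights by inverting a convolution.

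The difficulty is that, for indefinite $S$, a piece could contribute far too much to moments of order distant from $k$. The next lemma excludes this, by turning an assumption on the submatrices of $S$ into a global inequality for $Q$.

\begin{lemma}\label{lem:global}
Let $\U\subset\R^p$ be closed and convex, with $\lambda+h\in\U$ whenever $\lambda\in\U$ and $h\ge0$. Let $z_0\in\R^p$ be such that $\{i:(S\lambda)_i>z_{0i}\}$ is not improper for any $\lambda\in\U$, and let $z>z_0$. Suppose that $k,l\in\U$, that $Sk\le z$, and that $l_j\le k_j$ whenever $(Sk)_j<z_j$. Then
\begin{align*}
    Q(l)\ge Q(k)+z'(l-k).
\end{align*}
\end{lemma}

\subsection{Modification for singular submatrices}

A singular submatrix on an excitable set creates a second obstruction. An integer null vector forces an approximate multiplicative relation between large counts, and size-biasing by another variable must not alter this relation.

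\begin{theorem}\label{theo:singular}
Let $S$ be any symmetric matrix.
\begin{itemize}
    \item[i)] If every excitable set is regular, then $S$ is admissible.
    \item[ii)] If $S$ is admissible and $I$ is excitable, then $S_{II}$ is positive semi-definite and $Sn=0$ for every $n\in\Z^I$ with $Q(n)=0$.
\end{itemize}
In particular, a matrix with rational elements is admissible if and only if all of its excitable sets are regular.
\end{theorem}

For instance, if $b_1,b_2\ge0$, the matrix
\begin{align*}
    \begin{pmatrix}1+\varepsilon&1&-b_1\\1&1+\varepsilon&-b_2\\-b_1&-b_2&0\end{pmatrix}
\end{align*}
is admissible for every $\varepsilon>0$, while for $\varepsilon=0$ it is admissible precisely when $b_1=b_2$.

\section{Examples}\label{sec:examples}

\subsection{Sign patterns}

Often the signs of the elements decide the matter, and non-degeneracy is then not needed.

\begin{theorem}\label{theo:signs}
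Let $S$ be any symmetric matrix.
\begin{itemize}
    \item[i)] If $s_{jk}\le0$ for all $j\ne k$, then $S$ is admissible, whatever its diagonal.
    \item[ii)] If the rows of $S$ that contain a positive element index a positive definite submatrix, then $S$ is admissible.
    \item[iii)] If $S\kappa>0$ for some $\kappa\ge0$, or if $S$ has no negative elements, then $S$ is admissible if and only if it is positive semi-definite.
    \item[iv)] If $S$ is admissible and $s_{jj}\le0$, then $s_{jk}\le0$ for all $k$.
\end{itemize}
\end{theorem}

By \textit{i)}, both limitations of the PLN model mentioned in the introduction disappear when the means are small enough. By \textit{iv)}, however, a count that is not overdispersed cannot be positively correlated with any other. For $p=2$ the theorem gives the full answer: $S$ is admissible if and only if it is positive semi-definite or $s_{12}\le0$.

The means need not all be small. If $s_{11}=s_{22}=1$ and $s_{12}=-b<-1$, then
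\begin{align*}
    \Delta(\mu,S)=\frac{\min(\mu_1+b\mu_2,\ b\mu_1+\mu_2)}{1+b}.
\end{align*}
Thus one of the two counts may have an arbitrarily large mean $a$, and the largest possible mean of the other is then of the exact order $a^{-1/b}$.

\subsection{The Kronecker model}

In the model of \citet{va}, $x$ is the vectorization of a $p_1\times p_2$ matrix of counts and
\begin{align}\label{eq:kronecker}
    S=\tau^{-2}S_2\otimes S_1,\qquad \tau^2=\mathrm{tr}(S_1)/p_1=\mathrm{tr}(S_2)/p_2>0.
\end{align}
We keep \eqref{eq:kronecker} but allow the symmetric factors to be indefinite. The proof of their Theorem~1 uses only \eqref{eq:moments}, so their estimators of $\mu$, $S_1$, $S_2$ and $\tau^2$ remain root-$n$ consistent under every distribution with these moments. A negative eigenvalue on one side of the model, however, strongly constrains the other side.

\begin{theorem}\label{theo:kronecker}
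Let $S$ be as in \eqref{eq:kronecker} and suppose that $S_1$ has a negative eigenvalue.
\begin{itemize}
    \item[i)] If $S$ is admissible, then no row of $S_2$ contains both a positive and a negative element. In particular, a positive semi-definite $S_2$ then has no negative elements.
    \item[ii)] If also $S_2$ has a negative eigenvalue, then $S$ is admissible if and only if, after reordering the rows and the columns of the data,
    \begin{align*}
        S_a=\begin{pmatrix}A_a&0\\0&-B_a\end{pmatrix},\qquad a=1,2,
    \end{align*}
    where $A_1,A_2,B_1,B_2$ are positive semi-definite and have no negative elements.
\end{itemize}
\end{theorem}

With only one indefinite factor, no such block structure is forced. For example, if $S_1$ is as in Theorem~\ref{theo:signs}~\textit{ii)} and $S_2$ is positive definite with non-negative elements, then $S$ is again as in Theorem~\ref{theo:signs}~\textit{ii)} and hence admissible.

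In the fish abundance data of \citet{va}, the leading loading vector is nearly constant on both sides, so that the first component measures overall abundance. Whenever $S_1$ and $S_2$ each have a positive eigenvector with a positive eigenvalue, so does $S$, and Theorem~\ref{theo:signs}~\textit{iii)} applies. In the presence of such a size component, negative sample eigenvalues must therefore be due to sampling error or to a failure of \eqref{eq:moments}.

\section{Complexity of the criterion}\label{sec:complexity}

For a given $I$, excitability is checked by a linear program and regularity by linear algebra. The criterion, though, ranges over exponentially many sets. Unless $\mathrm{P}=\mathrm{NP}$, it cannot be replaced by any test that runs in polynomial time.

\begin{theorem}\label{theo:complexity}
Deciding whether a symmetric matrix with rational elements is admissible is coNP-complete.
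\end{theorem}

The reduction is modelled on the one used for interval matrices by \citet{rohn}, with an additional step to make the relevant index set excitable.

\section{Discussion}\label{sec:discussion}

We have shown that the PLN moments describe a count distribution for a class of matrices well beyond the positive semi-definite ones, and have identified this class except in one case. That case arises when an excitable set has a positive semi-definite submatrix whose null space is not spanned by integer vectors. It includes some Kronecker models in which one factor is indefinite and the other is positive semi-definite of low rank with irrational loadings.

Neither condition of Theorem~\ref{theo:singular} is exact there. The first is not necessary, as all positive semi-definite matrices are admissible. To see that the second is not sufficient, consider
\begin{align*}
    S(\alpha)=\begin{pmatrix}1&\alpha&-1\\\alpha&\alpha^2&0\\-1&0&0\end{pmatrix},\qquad\alpha>0,
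\end{align*}
which satisfies it exactly when $\alpha$ is irrational. For each $m\in\N$, the set of $\alpha$ with $-m\one\in\M\{S(\alpha)\}$ is closed in $(0,\infty)$, by tightness and uniform integrability, and contains no rational number. By Lemma~\ref{lem:inv} the admissible values of $\alpha$ form the union of these sets, which is meagre. Hence some irrational values are not admissible.

Two other questions remain. The constant in Theorem~\ref{theo:main} that our proof produces is large, and we have not determined the exact boundary of $\M(S)$. Also, log-normal moments do not determine a distribution, and we make no claim that \eqref{eq:pmf} is the most useful solution of \eqref{eq:moments}. Likelihood inference would require a principled choice among the solutions.

\appendix

\section{A stable interaction without a Kirkwood closure}\label{sec:stable}

The obstruction of Section~\ref{subsec:inv} also occurs for translation invariant interactions on the line. Let $u$ be the autocorrelation function of $1_{[0,1]}-1_{[1,2]}$. That is, $u(t)=2-3|t|$ for $|t|\le1$, $u(t)=|t|-2$ for $1\le|t|\le2$, and $u(t)=0$ otherwise. This potential is bounded and compactly supported. It is stable, because it is a positive definite function and so $\sum_{i<j\le n}u(t_i-t_j)\ge-n$.

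Suppose that, for some $\rho>0$, a point process has the correlation functions $\rho_n=\rho^n\exp\{-\sum_{i<j}u(t_i-t_j)\}$. Let $A=[0,0.1]$, $B=[1,1.1]$, and let $N$ be the number of points in $B$. For $\xi\in A^k$ put
\begin{align*}
    m(\xi):=\rho\int_B\exp\Big\{-\sum_{i=1}^ku(t-\xi_i)\Big\}\,dt\ \ge\ 0.1\rho\,e^{0.7k}.
\end{align*}
Within $B$ we have $u\ge1.7$. Summing over ordered $k$-tuples of distinct points of the process in $A$ therefore gives
\begin{align*}
    0\le\E\sum_\xi\{N-m(\xi)\}^2\le\int_{A^k}\rho_k(\xi)\left\{m(\xi)-(1-e^{-1.7})m(\xi)^2\right\}d\xi,
\end{align*}
and the right-hand side is negative for large $k$. No such process thus exists at any density. Consequently, Theorem~3.1 in the preprint \citet{frommer} needs an assumption beyond stability and regularity, such as the local stability of \citet{kls}.

\section{Proofs}\label{sec:proofs}

We prove the two lemmas first, then Theorem~\ref{theo:construction}, and then the remaining theorems in order.

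\begin{proof}[Proof of Lemma \ref{lem:inv}]
Let $f$ be a probability mass function with the moments \eqref{eq:moments}, which we denote by $m_k$. Since $x^{(k)}(x-k)^{(l)}=x^{(k+l)}$, the probability mass function $y\mapsto f(y+k)(y+k)^{(k)}/m_k$ has the factorial moments $m_{k+l}/m_k=\exp\{(\mu+Sk)'l+Q(l)\}$. Hence $\mu+Sk\in\M(S)$. Keeping each unit of the $j$th count independently with probability $\pi_j\in(0,1]$ multiplies the $l$th factorial moment by $\prod_j\pi_j^{l_j}$, which gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:global}]
Let $a$ and $b$ be the element-wise minimum and maximum of $k$ and $l$, and let $D:=\{\lambda\in\U:a\le\lambda\le b\}$, a compact convex set. Put
\begin{align*}
    F(\lambda):=Q(\lambda)-z'\lambda+\frac{\varepsilon}{2}\|\lambda-k\|^2,
\end{align*}
where $\varepsilon>0$ is so small that $\varepsilon(b-a)<z-z_0$. Call $\lambda\in D$ stationary if $\nabla F(\lambda)'h\ge0$ whenever $\lambda+h\in D$. The point $k$ is stationary, since $\nabla F(k)=Sk-z\le0$ and $k_j=b_j$ in every coordinate where this gradient is non-zero. It suffices to show that $k$ minimizes $F$ on $D$, as the claim then follows from $F(l)\ge F(k)$ by letting $\varepsilon\to0$.

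We first show that every stationary point $\lambda$ is a strict local minimizer of $F$ on $D$. Write $g:=\nabla F(\lambda)$ and $I:=\{i:g_i\ge0\}$. For $i\in I$ we have $(S\lambda)_i\ge z_i-\varepsilon(b_i-a_i)>z_{0i}$, so $S_{II}$ is positive semi-definite. For $j\notin I$ we have $\lambda_j=b_j$, as otherwise a small increase in $\lambda_j$ would stay in $D$ and violate stationarity. Let $\lambda+h\in D$ and split $h=h_1+h_2$, with $h_1$ supported on $I$ and $h_2$ on its complement. Then $h_2\le0$, and hence $\lambda+h_1\in D$ and $g'h_1\ge0$. Moreover, $Q(h_1)\ge0$, and $g'h_2\ge c\|h_2\|$ for some $c>0$ not depending on $h$. Therefore
\begin{align*}
    F(\lambda+h)-F(\lambda)=g'h+Q(h)+\frac{\varepsilon}{2}\|h\|^2\ge\|h_2\|\left(c-2\|S\|\|h\|\right)+\frac{\varepsilon}{2}\|h\|^2,
\end{align*}
which is positive for all small $h\ne0$.

The rest is a mountain pass argument, in the manner of \citet{courant}. Let $T(\lambda)$ be the Euclidean projection of $\lambda-\eta\nabla F(\lambda)$ onto $D$, with $\eta:=1/(\|S\|+\varepsilon)$. The map $T$ is continuous, its fixed points are the stationary points, and it satisfies the usual descent inequality
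\begin{align}\label{eq:descent}
    F\{T(\lambda)\}\le F(\lambda)-\frac{1}{2\eta}\|T(\lambda)-\lambda\|^2.
\end{align}
Suppose that $\lambda^*\ne k$ is a global minimizer, and hence stationary. The compact connected subsets of $D$ containing both $k$ and $\lambda^*$ form a compact family in the Hausdorff metric. One of them, say $K$, therefore minimizes $\max_KF$. The set $T(K)$ belongs to the same family, so some $\lambda\in K$ has $F\{T(\lambda)\}\ge\max_KF$. By \eqref{eq:descent}, this $\lambda$ is stationary and maximizes $F$ on $K$. Being also a strict local minimizer on $D$, it is an isolated point of $K$. This is impossible, as $K$ is connected and has at least two points.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:construction}]
Let $G:=\Z^p/(\Z^p\cap\ker S)$. This group is isomorphic to $S\Z^p$ and hence free abelian of finite rank. (If $S$ is invertible, then simply $G=\Z^p$.) The quantities $Sk$, $Q(k)$ and $v'Sk$ are well defined for $k,v\in G$, and we use the same symbol for an integer vector and its class. Let $G_+$ and $G_I$ be the images of $\N^p$ and $\Z^I$ in $G$. For $\Psi:G\to[0,\infty]$, define
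\begin{align*}
    (\A\Psi)(l):=e^{-Q(l)}\sum_{r\in\N^p}\frac{e^{\mu'r}}{r!}\Psi(l+r).
\end{align*}
The measure \eqref{eq:pmf} has $\sum_xf(x)x^{(l)}=e^{\mu'l+Q(l)}(\A\Psi)(l)$. It is thus enough to find $\Psi\ge0$ with $\A\Psi=1$ on $G_+$, the case $l=0$ showing that $f$ sums to one.

\medskip\noindent\textit{Step 1: a common kernel.}
For regular $I$, the formula $\|v\|_S:=(v'Sv)^{1/2}$ defines a Euclidean norm on $\R^I/N_I$. Since $N_I=\R^I\cap\ker S$ is spanned by integer vectors, $G_I$ is a lattice in this space. Define on $G$
\begin{align*}
    g_I(v):=e^{-Q(v)}\,1(v\in G_I),\qquad Z_I:=\sum_vg_I(v)\in[1,\infty),\qquad\gamma_I:=g_I/Z_I.
\end{align*}
By the Poisson summation formula on $G_I$, the Fourier transform of $\gamma_I$ at any character of $G$ is a positive multiple of a sum of Gaussian densities, and so is strictly positive.

Let $\Gamma$ be the convolution of the $\gamma_I$ over all regular $I$. For each regular $I$ we can write $\Gamma=\rho_I*\gamma_I$, where $\Gamma$ and $\rho_I$ are probability distributions on $G$. Wiener's lemma states that a summable function on $\Z^m$ whose Fourier transform has no zeros has a summable convolution inverse \citep[see, e.g.,][]{rudin}. Thus $\Gamma$ has a real summable inverse $\Gamma^{-1}$, and we put $\beta:=\sum_v|\Gamma^{-1}(v)|$. Let $B\subset G$ be the image of the cube $\{-R_1,\ldots,R_1\}^p$, with $R_1$ so large that
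\begin{align}\label{eq:truncation}
    \Gamma(G\setminus B)+\sum_{I\text{ regular}}\rho_I(G\setminus B)\le\frac{1}{6\beta}.
\end{align}
Choose $R_0$ such that, for every regular $I$, each $s\in\R^I$ with $\|s\|_S\le1$ is congruent modulo $\ker S$ to a point of $[-R_0,R_0]^p$. Set $R:=2R_1+R_0$ and $L:=3R\sigma+1$. All of these constants depend only on $S$.

Let $\U:=[-R,\infty)^p+\ker S$, a closed polyhedron. Each $\lambda\in\U$ has $S\lambda=S\kappa-RS\one$ for some $\kappa\ge0$. The assumption on $\nu$ therefore implies that
\begin{align}\label{eq:regular}
    \{i:(\nu+S\lambda)_i>R\sigma\}\text{ is regular for all }\lambda\in\U.
\end{align}
In particular, the set $I(c):=\{i:(\nu+Sc)_i>2R\sigma\}$ is regular for each $c\in G_++B$.

\medskip\noindent\textit{Step 2: the pieces.}
For regular $I$ with complement $J$, and for $k\in G$, let $\psi_{I,k}$ vanish outside $k+G_I$ and satisfy
\begin{align*}
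    \psi_{I,k}(k+v):=\exp\Big\{Q(k)+v'Sk-\sum_{i\in I}e^{(\mu+Sk)_i}\Big\},\qquad v\in G_I.
\end{align*}
In $\A\psi_{I,k}$, summation over the coordinates of $r$ in $I$ cancels the last term of the exponent. Using $Q(k)+v'Sk=Q(k+v)-Q(v)$ and separating the term $r=0$ from the remaining sum, we get
\begin{align}\label{eq:piece}
\begin{split}
    (\A\psi_{I,k})(l)&=g_I(l-k)+\delta_{I,k}(l),\\
    \delta_{I,k}(l)&:=\sum_{r\in\N^J\setminus\{0\}}\frac{1}{r!}\,e^{\mu'r+Q(l+r)-Q(l)}\,g_I(l+r-k).
\end{split}
\end{align}

\medskip\noindent\textit{Step 3: the errors are uniformly small.}
Let $K_I:=\{c\in G_++B:I(c)=I\}+B$. We claim that, for all $l\in G_+$,
\begin{align}\label{eq:error}
    \sum_{k\in K_I}\delta_{I,k}(l)\le\left\{\exp(pe^{L-M})-1\right\}\sum_{v\in G_I}e^{1/2-\|v\|_S}.
\end{align}
Take $k\in c+B$, where $c\in G_++B$ and $I(c)=I$, and take $r\in\N^J$ such that $v:=l+r-k\in G_I$. Represent $l$ by a vector in $\N^p$, $v$ by a vector in $\Z^I$, and $k$ by $l+r-v$. Let $s:=v/\|v\|_S$, with $s:=0$ if $\|v\|_S=0$, and put $\tilde k:=k+s$. Then $l,\tilde k\in\U$, and every element of $S\tilde k-Sc$ is at most $R\sigma$ in absolute value. Hence
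\begin{align*}
    (\nu+S\tilde k)_i>R\sigma\quad(i\in I),\qquad(\nu+S\tilde k)_j<L\quad(j\in J).
\end{align*}
Define $z_i:=(S\tilde k)_i$ for $i\in I$, $z_j:=L-\nu_j$ for $j\in J$, and $z_0:=R\sigma\one-\nu$. Then $z>z_0$ and $S\tilde k\le z$, and the vector $l-\tilde k=(v-s)-r$ is non-positive on $J$. By \eqref{eq:regular}, Lemma~\ref{lem:global} applies to $\tilde k$ and $l$, giving
\begin{align*}
    Q(l)&\ge Q(\tilde k)+(v-s)'S\tilde k-L|r|+\nu'r\\
    &=Q(l+r)-Q(v-s)-L|r|+\nu'r.
\end{align*}
As $\mu=\nu-M\one$ and $Q(v-s)-Q(v)\le1/2-\|v\|_S$, it follows that
\begin{align*}
    \mu'r+Q(l+r)-Q(l)-Q(v)\le(L-M)|r|+\tfrac12-\|v\|_S.
\end{align*}
For fixed $l$ and $r$, different $k$ give different $v\in G_I$. Summing first over $k$ and then over $r\ne0$ proves \eqref{eq:error}.

The lattice sum in \eqref{eq:error} is finite. Hence there is $C$, depending only on $S$, such that for $M\ge C$ and all $l\in G_+$,
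\begin{align}\label{eq:total}
    \sum_{I\text{ regular}}\ \sum_{k\in K_I}\delta_{I,k}(l)\le\frac{1}{6\beta}.
\end{align}

\medskip\noindent\textit{Step 4: the mixture weights.}
For $c\in G_++B$, with $I=I(c)$, let
\begin{align*}
    \phi_c:=\frac{1}{Z_I}\sum_{b\in B}\rho_I(b)\,\psi_{I,c+b},
\end{align*}
and let $\phi_c:=0$ for all other $c\in G$. Define a kernel on $G\times G$ by $H(l,c):=(\A\phi_c)(l)-\Gamma(l-c)$ for $l\in G_+$, and $H(l,c):=0$ for $l\notin G_+$.

Fix $l\in G_+$. If $c\notin G_++B$, then $l-c\notin B$, so these $c$ contribute at most $\Gamma(G\setminus B)$ to $\sum_c|H(l,c)|$. If $c\in G_++B$ and $I(c)=I$, then \eqref{eq:piece} and $\Gamma=\rho_I*\gamma_I$ give
\begin{align*}
    |H(l,c)|\le\sum_{b\notin B}\rho_I(b)\gamma_I(l-c-b)+\sum_{b\in B}\rho_I(b)\delta_{I,c+b}(l).
\end{align*}
The sum of this bound over all such $c$ is at most $\rho_I(G\setminus B)+\sum_{k\in K_I}\delta_{I,k}(l)$. By \eqref{eq:truncation} and \eqref{eq:total}, $H$ is therefore an operator on $\ell^\infty(G)$ of norm at most $1/(3\beta)$.

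It follows that $w\mapsto1-\Gamma^{-1}*(Hw)$ is a contraction of $\ell^\infty(G)$ with constant $1/3$. Its fixed point satisfies $\|w-1\|_\infty\le\|w\|_\infty/3$, whence $1/2\le w\le3/2$. Since $\Gamma*1=1$, it also satisfies $\Gamma*w+Hw=1$. Put $\Psi:=\sum_cw(c)\phi_c\ge0$. By Tonelli's theorem, for all $l\in G_+$,
\begin{align*}
    (\A\Psi)(l)=\sum_cw(c)(\A\phi_c)(l)=(\Gamma*w)(l)+(Hw)(l)=1,
\end{align*}
as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:main}]
We begin with the second inclusion in \textit{i)}, for arbitrary $S$. Let $I$ be improper. Choose $n\in\Z^I$ with $Q(n)<0$ and write $n=u-v$ with $u,v\in\N^I$. Suppose that $x$ satisfies \eqref{eq:moments} with $\mu_i=\log T$ for all $i\in I$. The monomial $x^k$ equals $x^{(k)}$ plus factorial powers of lower order, so for each fixed $k\in\N^I$,
\begin{align}\label{eq:raw}
    \E\{(x/T)^k\}=e^{Q(k)}+\mathcal{O}(1/T),\qquad T\ge1,
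\end{align}
with a constant depending only on $S$ and $k$. Together with $Q(u+v)+Q(u-v)=2Q(u)+2Q(v)$, this gives
\begin{align*}
    0\le\E\left[\left\{e^{-2Q(u)}(x/T)^u-e^{-2Q(v)}(x/T)^v\right\}^2\right]=2-2e^{-Q(n)}+\mathcal{O}(1/T).
\end{align*}
Since $Q(n)<0$, we conclude that $\log T\le C_I$ for a constant $C_I$ depending only on $S$ and $I$.

Now let $\mu\in\M(S)$ and $\kappa\ge0$, and round $\kappa$ down to $k\in\N^p$. By Lemma~\ref{lem:inv}, $\M(S)$ contains a vector whose elements on $I$ all equal $\min_{i\in I}(\mu+Sk)_i$. This minimum is thus at most $C_I$, and $\min_{i\in I}(\mu+S\kappa)_i\le C_I+\sigma$. The second inclusion follows.

For the first inclusion, let $C$ be at least the constant of Theorem~\ref{theo:construction}, suppose that $\Delta(\mu,S)\le-C$, and put $\nu:=\mu+C\one$. Then $\Delta(\nu,S)\le0$, so no set $\{i:(\nu+S\kappa)_i>0\}$ with $\kappa\ge0$ is improper. By non-degeneracy all these sets are regular, and Theorem~\ref{theo:construction} gives $\mu\in\M(S)$.

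Finally, by the second form in \eqref{eq:delta}, $\Delta(\mu,S)=+\infty$ if and only if $W_I$ is empty for some improper $I$, regardless of $\mu$. By the first form with $\mu=0$, this happens if and only if some improper set is excitable. Otherwise $\Delta(-t\one,S)\to-\infty$ as $t\to\infty$. Hence \textit{ii)} follows from \textit{i)}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:singular}]
Part \textit{i)} is Theorem~\ref{theo:construction} with $\nu=0$.

For \textit{ii)}, an excitable improper set would make $\Delta(\mu,S)=+\infty$ for all $\mu$, contrary to the second inclusion of Theorem~\ref{theo:main}. Thus $S_{II}$ is positive semi-definite. Let $n=u-v$, where $u,v\in\N^I$ and $Q(n)=0$. Then $Sn$ vanishes on $I$, and so $Q(u)=Q(v)$. It remains to show that $(Sn)_j=0$ for a fixed $j\notin I$.

Choose $k\in\N^p$ with $(Sk)_i\ge2$ on $I$, and let $L:=1+\max_i|(Sk)_i|$. Apply Lemma~\ref{lem:inv} with $tk$ in place of $k$. For all large integers $t$, we obtain a random vector $x$ satisfying \eqref{eq:moments} with $\mu_i=t$ on $I$ and $\mu_i=-Lt$ elsewhere. Put $T:=e^t$ and $D:=(x/T)^u-(x/T)^v$. Expanding as in \eqref{eq:raw}, with $e_j$ the $j$th unit vector, we have as $t\to\infty$
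\begin{align}\label{eq:limit}
    T^L\,\E(x_jD)\to e^{Q(u+e_j)}-e^{Q(v+e_j)}=e^{Q(v+e_j)}\left\{e^{(Sn)_j}-1\right\}.
\end{align}

The even moments of $D$ are determined by the factorial moments of $(x_i)_{i\in I}$. They may therefore be computed in the ordinary PLN model with the intensities $T\xi_i$, where $\xi_i=e^{y_i}$ and $y\sim\mathcal{N}(0,S_{II})$. In that model $n'y=0$, and so $\xi^u=\xi^v$, almost surely. The $2m$th central moment of a Poisson variable with mean $\lambda$ is at most a constant times $\lambda+\lambda^m$. Hence $x_i/T-\xi_i$ is $\mathcal{O}(T^{-1/2})$ in every $L^q$-norm with $q<\infty$. By H\"older's inequality the same holds for $(x/T)^u-\xi^u$ and $(x/T)^v-\xi^v$. We conclude that $\E(D^{2m})=\mathcal{O}(T^{-m})$ for each fixed integer $m\ge1$.

Since $x_j\in\N$, we also have $\E\{x_j^{2m/(2m-1)}\}\le\E(x_j^2)=\mathcal{O}(T^{-L})$. Another use of H\"older's inequality gives
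\begin{align*}
    T^L\,|\E(x_jD)|=\mathcal{O}\left(T^{-1/2+L/(2m)}\right).
\end{align*}
For $m>L$ this tends to zero, and \eqref{eq:limit} yields $(Sn)_j=0$.

The last claim of the theorem holds because the null space of a rational matrix is spanned by integer vectors.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:signs}]
\textit{i)} Suppose that $\kappa\ge0$ and $(S\kappa)_i>0$ on $I$. Then $s_{ii}\kappa_i>\sum_{j\in I\setminus\{i\}}|s_{ij}|\kappa_j$ for all $i\in I$, and in particular $\kappa_i>0$. The matrix $(\kappa_is_{ij}\kappa_j)_{i,j\in I}$ is thus strictly diagonally dominant with a positive diagonal. Hence $S_{II}$ is positive definite, and Theorem~\ref{theo:singular}~\textit{i)} applies.

\textit{ii)} A row without positive elements belongs to no excitable set, so all excitable sets are regular.

\textit{iii)} In both cases the set of all non-zero rows is excitable, in the second with $\kappa=\one$. Theorem~\ref{theo:singular}~\textit{ii)} gives necessity, and the PLN distribution gives sufficiency.

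\textit{iv)} If $s_{jk}>0$ for some $k$, then $\{j\}$ is excitable and $Se_j\ne0$. Theorem~\ref{theo:singular}~\textit{ii)} then forces $s_{jj}>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:kronecker}]
\textit{i)} As its trace is positive, $S_1$ has eigenvalues of both signs. Let $I$ index a maximal linearly independent set of rows of $S_1$. Then $\R^{p_1}=\R^I\oplus\ker S_1$, so $(S_1)_{II}$ also has eigenvalues of both signs. Moreover, there is $a\in\R^{p_1}$ such that $S_1a$ is positive on $I$.

Suppose that the $\ell$th row of $S_2$ has elements of both signs. Then every vector, and in particular $a$, can be written as $KS_2e_\ell$ for a $p_1\times p_2$ matrix $K$ with non-negative elements. Since $S\,\mathrm{vec}(K)=\tau^{-2}\mathrm{vec}(S_1KS_2)$, the set of cells $I\times\{\ell\}$ is excitable. Its submatrix is $\tau^{-2}(S_2)_{\ell\ell}(S_1)_{II}$, which can be positive semi-definite only if $(S_2)_{\ell\ell}=0$. In that case Theorem~\ref{theo:singular}~\textit{ii)} gives $(S_2e_\ell)\otimes(S_1e_i)=0$ for $i\in I$, although both factors are non-zero. This contradiction proves the first statement. The second follows because a non-zero row of a positive semi-definite matrix has a positive diagonal element.

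\textit{ii)} A direct sum of matrices is admissible if and only if every summand is, as is seen by taking marginals and product measures. If $S_a=A_a\oplus(-B_a)$, then, up to a permutation,
\begin{align*}
    \tau^2S=(A_2\otimes A_1)\oplus(B_2\otimes B_1)\oplus(-A_2\otimes B_1)\oplus(-B_2\otimes A_1).
\end{align*}
Under the stated conditions the first two summands are positive semi-definite and the last two have no positive elements, so $S$ is admissible.

Conversely, let $S$ be admissible. Applying \textit{i)} to both factors and grouping their rows by sign gives such a decomposition, with $A_a$ and $B_a$ free of negative elements. By Theorem~\ref{theo:signs}~\textit{iii)}, the first two summands are positive semi-definite. The matrices $A_1,A_2$ have positive traces, so each has a positive eigenvalue, and hence both are positive semi-definite. Since $S_a$ has a negative eigenvalue, it follows that $B_a\ne0$. Then $\one'B_a\one>0$, and the same argument shows that $B_1,B_2$ are positive semi-definite.
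\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:complexity}]
By Theorem~\ref{theo:singular}, a rational matrix fails to be admissible exactly when it has an excitable set that is not regular. Such a set can be verified in polynomial time, so the problem is in coNP.

It is NP-complete to decide whether a graph on $m$ vertices has a cut with at least $t$ edges, where $t\ge1$ is an integer \citep{gjs}. Let $L$ be the Laplacian of the graph, so that the cut given by $\omega_0\in\{\pm1\}^m$ has $\omega_0'L\omega_0/4$ edges. Put $\varepsilon:=1/(12t)$, $\eta:=\varepsilon/(5m)$, $c:=1/(t-1/2)\le2$, and
\begin{align*}
    P:=\frac14\begin{pmatrix}L&\varepsilon L\\\varepsilon L&\varepsilon^2L\end{pmatrix}+\eta I_{2m},\qquad
    S:=\begin{pmatrix}P^{-1}&-P^{-1}\\-P^{-1}&P^{-1}\end{pmatrix}-c\,\one\one',
\end{align*}
where $I_{2m}$ is the identity matrix. The matrix $P$ is positive definite, and $S$ can be computed in polynomial time.

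Let $\kappa\ge0$ have the two halves $\kappa_+,\kappa_-$, and put $y:=\kappa_+-\kappa_-$. The two halves of $S\kappa$ are $\pm P^{-1}y-c|\kappa|\one$. An excitable set thus contains at most one of the indices $i$ and $2m+i$. It is therefore contained in a set $I_\omega$, $\omega\in\{\pm1\}^{2m}$, that includes $i$ if $\omega_i=1$ and $2m+i$ otherwise. The submatrix of $S$ on $I_\omega$ is congruent to $P^{-1}-c\,\omega\omega'$. It is positive definite if $\omega'P\omega<t-1/2$, and has a negative eigenvalue if $\omega'P\omega>t-1/2$.

Suppose first that all cuts have at most $t-1$ edges. By the triangle inequality for the seminorm defined by $L$, every $\omega$ satisfies
\begin{align*}
    \omega'P\omega\le(1+\varepsilon)^2(t-1)+2m\eta<t-1/2.
\end{align*}
All excitable sets are then regular, and $S$ is admissible.

Suppose next that $\omega_0$ gives a cut with at least $t$ edges, and let $\omega:=(\omega_0',-\omega_0')'$. Then $\omega'P\omega\ge(1-\varepsilon)^2t>t-1/2$, so $I_\omega$ is improper. The vector $y:=(\varepsilon\omega_0',-\omega_0')'$ has the signs $\omega$ and satisfies $Py=\eta y$. Take $\kappa_+$ and $\kappa_-$ to be its positive and negative parts, so that $|\kappa|\le2m$. Every element of $S\kappa$ on $I_\omega$ is then at least $\varepsilon/\eta-4m>0$. Thus $I_\omega$ is also excitable, and $S$ is not admissible.
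\end{proof}

\end{document}
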